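# The price of stochastic linearity: lower bounds for calming in nonlinear regression and shallow networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny's theory of stochastically linear smooth (SLS) models bounds the risk of an estimator by a bias, a variance and the remainder of a Fisher expansion. He conjectured that every model can be brought into this form by extending the parameter space, a device called calming. We study the best bound obtainable in this way for regression with Gaussian noise. The extension is arbitrary, but one concave objective must serve the whole class of signals.

For scores linear in the data, we show that the best bound equals the affine minimax risk in two general situations. On solid orthosymmetric sets this holds up to a factor 80. On $p$ independent copies of any compact model it holds up to an additive term independent of $p$. Such bounds therefore miss the minimax rates of sparse and of monotone regression by a power of the sample size.

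For softplus networks of fixed width $M$, with a uniformly sampled design in $\{\pm1\}^d$ and $n\gtrsim d^{M-1}\log d$, every additive score gives a bound of order at least $d^{M-1}$ on the total prediction error. Least squares achieves $d\log(nd)$. We also treat scores of higher order and expansions of higher degree.

*AMS 2010 Subject Classification:* Primary 62C20, 62F10. Secondary 62J02.

## 1 Introduction

A nonlinear regression model with standard Gaussian errors can be written as
$$Y=m+\varepsilon\in\mathbb R^n,\qquad \varepsilon\sim\mathcal N(0,I_n),\qquad m\in\mathcal M, \tag{1.1}$$
where $\mathcal M$ is the set of possible responses. Its usual analysis rests on empirical processes.

Spokoiny (2023) proposed another route. If the objective is concave and its random part is linear in the parameter, a deviation bound for a single quadratic form yields finite sample expansions and risk bounds. Linearity is enforced by *calming*, which adds auxiliary parameters. That paper conjectures that every model can be calmed. It names sparse estimation and overparametrized networks among the problems where structure should reduce the effective dimension. The theory has since been extended to fourth-order expansions by Spokoiny (2024) and to random design by Noskov, Puchkin and Spokoiny (2025).

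We ask how good the resulting bounds can be when the calming is chosen optimally. Known lower bounds do not settle this.

- Andresen and Spokoiny (2014) show that the expansions for a particular profile estimator can fail above a critical dimension. This leaves open the use of another objective.
- Linear estimators are suboptimal on sparse and Besov classes; see Donoho, Liu and MacGibbon (1990) and Donoho and Johnstone (1998).
- Parities are hard for statistical queries and for kernel methods; see Blum et al. (1994), Daniely and Malach (2020), and Kamath, Montasser and Srebro (2020).

An SLS estimator, however, is nonlinear and has no computational restriction. We know of no earlier lower bound that holds for all calmings of a model.

### This paper's contributions

The *guarantee* of an SLS procedure is the sum of its squared bias, the variance of its leading term and its squared remainder. Losses are not divided by $n$, so the guarantee plays the role of an effective dimension.

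**Smooth estimators can be calmed.** Every bounded estimator with three bounded continuous derivatives is an SLS estimator (Proposition 2.2). In this qualitative sense the conjecture is right. The question is the size of the guarantee.

**Independent copies.** For linear scores and $p$ copies of any compact model, the best guarantee is the affine minimax risk minus a term bounded in $p$ (Theorem 3.1). This gives a phase transition at the critical dimension for a product of circles. It also gives a lower bound of order $n^{5/14}$ for monotone regression, where least squares achieves $n^{1/3}$.

**Sparsity and smoothness.** For linear scores and any compact solid orthosymmetric set, the best guarantee is within a factor 80 of the affine minimax risk (Theorem 3.4). One unknown nonzero coordinate can cost order $n$ instead of $\log n$.

**Shallow networks.** Let the design be sampled uniformly from $\{\pm1\}^d$, let the width be $2\le M\le d+1$, and put $K=\sum_{l<M}\binom dl$. Suppose the score is a sum of functions of $s\le\log K$ observations each. Then, for most designs, the guarantee is at least of order
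$$\min\{n/\log K,\; sK^{1/s}\}.$$
The second term is attained on our hard family when $s\le K^{1/s}$. Expansions of higher fixed degree still give a bound of order $n$ when $n$ is below a small power of $K$ (Section 4).

**Scope.** These are lower bounds on what the theory can certify. They also bound the actual risk in the regime of Remark 2.1. The objective may depend on the design, on $\mathcal M$ and on a fixed starting point. Objectives selected by a data-driven pilot, and expansions on non-elliptic sets, are not covered.

Several ideas in the proofs are borrowed. Intersecting two uncertainty sets is standard in optimal recovery; cf. Donoho (1994). Resampling one block goes back to Efron and Stein (1981). Theorem 3.1 is a statistical relative of the obstructions to smooth approximation in Hilbert space found by Wells (1973). Our order of a score is the samplewise degree of Brennan et al. (2021).

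### Organization of the paper

Section 2 defines SLS procedures and proves a general lower bound. Section 3 deals with linear scores and Section 4 with networks. The longer proofs are in the appendix.

## 2 Guarantees for SLS procedures

### 2.1 Basic conditions

An *SLS procedure* for $\mathcal M$ consists of an objective $\mathcal L$ and a matrix $Q$. The objective is defined on an open convex set $\Upsilon$ of any finite dimension. The estimator is $\tilde m=Q\tilde\upsilon$ with $\tilde\upsilon=\operatorname{argmax}\mathcal L$. We impose three conditions.

**$(\zeta)$** *Up to a term free of $\upsilon$, we have $\mathcal L(\upsilon)=g(\upsilon)+\langle A,\upsilon\rangle$ with $g$ deterministic. The score $A=A(Y)$ is not a.s. constant and is square integrable for each $m\in\mathcal M$.*

**$(\mathcal C)$** *The function $g$ is concave. For each $m\in\mathcal M$, the function $E_m\mathcal L$ has a maximizer $\upsilon^*\in\Upsilon$.*

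Penalties are included in $g$. Write
$$a_m=E_mA,\qquad \nabla\zeta=A-a_m,\qquad F=-\nabla^2g(\upsilon^*).$$

**$(\mathcal T)$** *For each $m\in\mathcal M$ there are a positive definite matrix $D$ and numbers $\varkappa,\tau_3$ such that, with $\mathsf p=E_m\|DF^{-1}\nabla\zeta\|^2$,*
$$D^2\le\varkappa^2F,\qquad \varkappa^2\tau_3\sqrt{\mathsf p}\le 4/9 .$$
*The set $\{\|D(\upsilon-\upsilon^*)\|\le\frac32\sqrt{\mathsf p}\}$ lies in $\Upsilon$. On it, $g$ is three times differentiable and $|\langle\nabla^3g,u^{\otimes3}\rangle|\le\tau_3\|Du\|^3$ for all $u$.*

These conditions follow from those of Theorem 2.5 of Spokoiny (2023), imposed at each $m$. The quantities $\upsilon^*,F,D,\tau_3,\mathsf p$ may all vary with $m$. Define the leading risk, the remainder and the *guarantee* by
$$\mathcal R_m=\|Q\upsilon^*-m\|^2+E_m\|QF^{-1}\nabla\zeta\|^2,\qquad \delta_m=\tfrac98\|QF^{-1}D\|\,\tau_3\,\mathsf p,\qquad \mathcal G_m=\mathcal R_m+\delta_m^2 .$$
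The cited theorem has $3/4$ in place of $9/8$. We use the constant proved below; the choice affects only numerical constants.

A score is *linear* if $A=\mathcal SY+a_0$, as in all the calmings of Spokoiny (2023). A statistic has *order $s$* if it is a sum of functions of at most $s$ observations each. Order one means additive.

Let $\mathfrak G_{\rm lin}(\mathcal M)$ and $\mathfrak G_s(\mathcal M)$ be the infima of $\sup_m\mathcal G_m$ over SLS procedures with such scores. Let
$$R_A(\mathcal M)=\inf_{c,H}\,\sup_{m\in\mathcal M}E_m\|c+HY-m\|^2$$
be the affine minimax risk.

The choice $g=-\|\upsilon\|^2/2$ turns any estimator $QA$ into an SLS procedure with $\tau_3=0$, whose guarantee equals its risk. Taking $A=(Y,1)$ gives
$$\mathfrak G_s\le\mathfrak G_{\rm lin}\le R_A\le n. \tag{2.1}$$

### 2.2 Fisher expansion and calming

Put $|a|_m=\|DF^{-1}a\|/\sqrt{\mathsf p}$, so that $E_m|A-a_m|_m^2=1$. The next lemma is a version of Proposition A.8 of Spokoiny (2023). It is proved in Section A.1.

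**Lemma 2.1.** *If $|a-a_m|_m\le1$, then $g+\langle a,\cdot\rangle$ has a unique maximizer $\upsilon(a)$. The map $\Psi(a)=Q\upsilon(a)$ satisfies*
$$\|\Psi(a)-\Psi(a_m)-QF^{-1}(a-a_m)\|\le\delta_m|a-a_m|_m^2. \tag{2.2}$$

The map $\Psi$ does not depend on $m$. Moreover, (2.2) holds on a whole ellipsoid, including points near which the score almost never falls. The lower bounds exploit these two facts. First we show that the class of procedures is large.

**Proposition 2.2.** *Let $\Phi\in C^3(\mathbb R^n,\mathbb R^n)$ be bounded together with its first three derivatives. Put $c_j=\sup_y\sup_{\|u\|=1}\|\nabla^j\Phi(y)[u^{\otimes j}]\|$. For any $\mathcal M$, the estimator $\Phi(Y)$ arises from an SLS procedure with a linear score and*
$$\mathcal R_m=\|\Phi(m)-m\|^2+\|\nabla\Phi(m)\|_{\rm Fr}^2,\qquad \delta_m\le4n(c_2+\sqrt n\,c_3).$$

*Proof.* On $\Upsilon=\{\|t\|<3\sqrt n\}\times\mathbb R^n$, take
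$$\mathcal L(t,\eta)=-\tfrac12\|Y-\eta\|^2-\tfrac12\|t-\lambda\Phi(\eta)\|^2,\qquad Q(t,\eta)=t/\lambda .$$
As $\lambda\to0$, the Hessian is $-I+O(\lambda)$ uniformly on $\Upsilon$, and the maximizer is $(\lambda\Phi(Y),Y)$. Differentiating the maximizer gives $F^{-1}\nabla\zeta=(\lambda\nabla\Phi(m)\varepsilon,\varepsilon)$.

With $D=I$ and $\varkappa^2=2$ we obtain, uniformly in $m$,
$$\mathsf p\to n,\qquad \lambda\|QF^{-1}D\|\to1,\qquad \tau_3\le3\lambda(c_2+\sqrt n\,c_3)+O(\lambda^2).$$
If $c_2=0$, then $\tau_3=0$. In either case a small $\lambda$ proves the claim. ∎

**Remark 2.1.** Suppose the score is linear and Theorem 2.5 of Spokoiny (2023) applies in its sharp regime: in its notation, $\alpha_Q\le1/2$ and $\mathtt x\ge4$. Then the *actual* risk is at least $\mathcal G_m/104$.

Indeed, its event $\Omega$ is symmetric in $\varepsilon$ and has probability at least $1-3e^{-4}$. A centered Gaussian vector obeys $E\|\xi\|^4\le3(E\|\xi\|^2)^2$, so it keeps at least half of its second moment on $\Omega$. Hence the leading term, bias included, has second moment at least $\mathcal R_m/2$ on $\Omega$. The $L^2(\Omega)$ norm of the remainder is at most $3\alpha_Q/2\le3/4$ times that of the leading term. So the risk is at least $\mathcal R_m/32$. The same moment bound gives $\delta_m\le3\alpha_Q\mathcal R_m^{1/2}$, whence $\mathcal G_m\le13\mathcal R_m/4$.

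### 2.3 A general lower bound

Let $u,v$ be independent copies of a random index with finitely many values. Each index determines a response $m(u)\in\mathcal M$ and a target $t(u)$. We use $u$ as a subscript in place of $m(u)$, and measure the bias in $\mathcal G_u$ from $t(u)$. Unless stated otherwise, $t(u)=m(u)$.

**Proposition 2.3.** *Let the targets lie in a ball of radius $r$. Suppose there are points $z(u,v)=z(v,u)$ such that, for every $u$,*
$$E_v\,(z(u,v)-a_u)(z(u,v)-a_u)^\top\le\tfrac18\operatorname{Var}_u(A). \tag{2.3}$$
*Then $5E\mathcal G_u\ge2E\|t(u)-Et(u)\|^2-r^2$.*

*Proof.* By (2.3),
$$E_v|z-a_u|_u^2\le\tfrac18,\qquad E_v\|QF^{-1}(z-a_u)\|^2\le\tfrac18E_u\|QF^{-1}\nabla\zeta\|^2 .$$
By symmetry and Markov's inequality, the event $\mathcal E=\{|z-a_u|_u\le1,\ |z-a_v|_v\le1\}$ has probability at least $3/4$. On $\mathcal E$, Lemma 2.1 gives
$$\|\Psi(z)-t(u)\|\le\|\Psi(a_u)-t(u)\|+\|QF^{-1}(z-a_u)\|+\delta_u|z-a_u|_u .$$
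By the Minkowski and Cauchy–Schwarz inequalities, the right side has second moment in $v$ at most $(1+\frac18+\frac18)\mathcal G_u$. The same holds with $u$ and $v$ exchanged. Therefore
$$E\|t(u)-t(v)\|^2\mathbf 1_{\mathcal E}\le5E\mathcal G_u .$$
The left side is at least $2E\|t-Et\|^2-(2r)^2/4$. ∎

## 3 Nonlinear regression with a linear score

### 3.1 Independent copies of a model

**Theorem 3.1.** *Let $\mathcal B\subset\mathbb R^q$ be compact with squared diameter $\Delta$, and put $R=R_A(\mathcal B)$. Every SLS procedure for $\mathcal B^p$ with a linear score satisfies*
$$\sup_m\mathcal R_m\ge(p-4\Delta-\Delta^2)R-2\Delta\sqrt R\,\sup_m\delta_m. \tag{3.1}$$
*Moreover,*
$$(p-4\Delta-2\Delta^2)\,R\;\le\;\mathfrak G_{\rm lin}(\mathcal B^p)\;\le\;pR. \tag{3.2}$$
*The lower bounds also hold for any $\mathcal M\subset\mathbb R^n$ that contains a translate of $\mathcal B^p\times\{0\}$.*

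The proof is in Section A.2. By (3.1), saving a fixed fraction of the affine risk forces a remainder of order $p$. The leading term has norm of order $\sqrt p$ only.

**Corollary 3.2.** *For $\mathcal M=\{0\le m_1\le\dots\le m_n\le1\}$ and all large $n$, we have $\mathfrak G_{\rm lin}(\mathcal M)\ge c\,n^{5/14}$ with an absolute constant $c>0$.*

Least squares has risk $O(n^{1/3})$ on this class; see Zhang (2002). We do not know whether the exponent $5/14$ is sharp.

*Proof.* Put $p=96l^4$ and $q=4l^2p^2$, where $l$ is the largest integer with $pq\le n$. Then $l\asymp n^{1/14}$. Let $\mathcal B$ consist of the steps
$$x_j=p^{-1}(\mathbf 1\{i>jq/l\})_{i\le q},\qquad j=0,\dots,l .$$
Shifting the $j$th block by $(j-1)/p$ and padding with ones embeds $\mathcal B^p$ in $\mathcal M$. Here $\Delta=4l^2$, so $4\Delta+2\Delta^2\le p/2$.

The $l$ vectors $y_j=(x_{j-1}-x_j)/2$ are orthogonal with squared norm $l$. Let $P$ be the projector on their span. For an affine rule $c+HY$, each $\|(H-I)y_j\|$ is at most the maximal bias on $\mathcal B$. Averaging over $j$ gives
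$$R\ge\min_H\{\|(H-I)P\|_{\rm Fr}^2+\|H\|_{\rm Fr}^2\}=l/2 .$$
Now (3.2) gives the bound $24l^5$. ∎

### 3.2 Critical dimension

Let $\mathcal B_N\subset\mathbb R^2$ be the circle of radius $\sqrt N$ about the origin. The model $\mathcal B_N^p$ has $p$ angular parameters, each with Fisher information $N$.

As $N\to\infty$, least squares has risk $p(1+o(1))$ uniformly in $p$. This follows by dominated convergence in one block. The SLS guarantee behaves differently.

**Corollary 3.3.** *Let $p,N\to\infty$. Then*
$$\frac{\mathfrak G_{\rm lin}(\mathcal B_N^p)}p\to\begin{cases}1,&p/N\to0,\\2,&p/N\to\infty.\end{cases}$$

Thus, above the critical dimension, no calming with a linear score certifies an asymptotic gain over the raw data $\tilde m=Y$. Below it, calming does beat all affine rules.

*Proof.* Let $p/N\to0$. Fix a smooth compactly supported map $\varphi$ equal to $y/\|y\|$ near the unit circle. Apply Proposition 2.2 to the blockwise map $y\mapsto\sqrt N\varphi(y/\sqrt N)$. Here $c_j=O(N^{(1-j)/2})$ and $\mathcal R_m=p$, so $\delta_m^2=O(p^2/N)=o(p)$.

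For the matching lower bound, apply (3.2) to two points of the circle with $\Delta\to\infty$ and $\Delta^2=o(p)$. For this set $R\to1$ by (A.1) in the appendix.

Now let $p/N\to\infty$. For $0<b\le\sqrt N$, put mass $1/2$ at $(\sqrt N,0)$. Put mass $1/4$ at each of the two points of the circle with first coordinate $\sqrt N-b$. These three points have $\Delta\le8b\sqrt N$, and the prior covariance is at least $(b^2/4)I$. So $R\ge2/(1+4/b^2)$ by (A.1). Let $b\to\infty$ with $b^2N=o(p)$, and use (3.2) and (2.1). ∎

### 3.3 Sparsity and smoothness classes

A set is *solid orthosymmetric* if it is stable under multiplying each coordinate by any number in $[-1,1]$.

**Theorem 3.4.** *Every compact solid orthosymmetric set $\mathcal M$ satisfies*
$$R_A(\mathcal M)/80\le\mathfrak G_{\rm lin}(\mathcal M)\le R_A(\mathcal M).$$

*Proof.* The upper bound is (2.1). Let $R=R_A(\mathcal M)>0$, and take a finitely supported least favourable prior for affine rules; see (A.1). Comparison with a coordinate projection gives $R\le\sum_i\min(Em_i^2,1)$.

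Shrink each coordinate whose second moment exceeds one until that moment equals one, and attach independent random signs. This gives a symmetric prior $\pi$ on $\mathcal M$ with
$$Emm^\top\le I,\qquad E\|m\|^2\ge R .$$

Put $r_0^2=R/2$ and discard the atoms with $\|m\|<r_0$. Move each remaining atom to $r_0m/\|m\|$ and give it mass $\pi(m)\|m\|^2/r_0^2$. The second moment matrix is still at most $I$, and the total mass is at least $(R-r_0^2)/r_0^2=1$.

Normalize this measure and scale its atoms by $8^{-1/2}$. We obtain a symmetric prior on $\mathcal M$ with $\|u\|^2=R/16$ and $Euu^\top\le I/8$. The points $z(u,v)=\mathcal S(u+v)+a_0$ satisfy (2.3). Proposition 2.3 gives $5E\mathcal G_u\ge R/16$. ∎

**Example 3.1.** Let $\mathcal M$ consist of the vectors with at most one nonzero entry, of size at most $\sqrt n$. The uniform prior on the $2n$ extreme vectors has covariance $I$, so $R_A\ge n/2$. Hence $\mathfrak G_{\rm lin}\ge n/160$, while thresholding has risk $O(\log n)$.

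Besov bodies are solid orthosymmetric as well. The gap between linear and minimax rates found by Donoho and Johnstone (1998) therefore holds for SLS guarantees with a linear score, whatever penalty is used.

## 4 Networks with one hidden layer

### 4.1 Effective dimension of a calmed network

Let $\sigma(t)=\log(1+e^t)$ and $X_1,\dots,X_n\in\{\pm1\}^d$. For $2\le M\le d+1$, let $\mathcal N_M$ be the set of responses
$$m_i=\sum_{j=1}^M\beta_j\,\sigma(w_j^\top X_i+b_j),\qquad|\beta_j|\le1,\quad\|w_j\|_\infty\le5,\quad|b_j|\le5(M+1).$$
The standard covering bound shows that least squares over $\mathcal N_M$ has risk $O(Md\log(nd))$ for every design; see Wainwright (2019, Chapter 13).

A *sampled design* has independent uniform $X_i$. It is then held fixed, and the procedure may depend on it.

For $S\subset\{1,\dots,d\}$, put $\chi_S(x)=\prod_{l\in S}x_l$. We also write $\chi_S$ for its vector of values on the design. Only sets with $|S|<M$ are used. Their number is $K=\sum_{l<M}\binom dl$. By Lemma A.1, $h\chi_S\in\mathcal N_M$ whenever $|h|\le1$.

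**Theorem 4.1.** *(a) If $M=d+1$ and the design points are distinct, then*
$$(n-2)/50\le\mathfrak G_1(\mathcal N_M)\le n .$$

*(b) Let $1\le s\le\log K$ and $0<\gamma<1$, and put*
$$h_*^2=\frac{\gamma}{200}\min\Big\{\frac1{\log K},\frac{sK^{1/s}}n\Big\}.$$
*With probability at least $1-\gamma-4/K$, a sampled design has the following property. For all $m_0\in\mathbb R^n$ and $0<h\le h_*$, every SLS procedure for $\{m_0+h\chi_S\}$ with a score of order $s$ has guarantee at least $nh^2/10$ on average over $S$. In particular,*
$$\mathfrak G_s(\mathcal N_M)\ge\frac\gamma{2000}\min\Big\{\frac n{\log K},\,sK^{1/s}\Big\}.$$

The proof is in Section A.3. Part (a) covers all sample sizes up to $2^d$, although the network has only $O(d^2)$ parameters. For fixed $M$, $s=1$ and $n\ge K\log K$, part (b) gives order $d^{M-1}$.

**Remark 4.1.** The centre $m_0$ can be any network to which $M$ spare neurons are added. The estimator $\tilde m=m_0$ has loss $nh^2$. So no procedure in (b) certifies more than a tenfold improvement on this warm start.

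**Remark 4.2.** The same proof applies when the target is the indicator vector of $S$, which is proportional to the inner weights. For fixed $M$ and $d\to\infty$, Proposition 2.3 bounds the average guarantee below by $(M-1)/5-o(1)$. The zero estimator has loss at most $M-1$.

The dependence on $s$ cannot be improved for this family when $s\le K^{1/s}$.

**Proposition 4.2.** *Let $n\ge2$, $s\ge1$ and $0<h\le1$. There is an SLS procedure with a score of order $s$ whose guarantee at each $h\chi_S$, averaged over the sampled design, is at most $4s(K^{1/s}+s)$.*

*Proof.* As explained before (2.1), it suffices to find an estimator of order $s$ with this risk. Put $\lambda=(n-1)h^2$. If $\lambda<\max(2sK^{1/s},s^2)$, use zero.

Otherwise, let $U_{S'}^{(i)}$ be the average of $\prod_{l\in I}(Y_l\chi_{S'}(X_l)/h)$ over the $s$-sets $I$ not containing $i$. Put
$$\hat m_i=h\sum_{S'}U^{(i)}_{S'}\chi_{S'}(X_i).$$
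By orthonormality of the parities,
$$E(\hat m_i-m_i)^2=h^2\sum_{S'}E\big(U^{(i)}_{S'}-\mathbf 1\{S'=S\}\big)^2 .$$
For $S'\ne S$ the factors are centered with variance at most $2/h^2$. These terms sum to at most $K(2s/\lambda)^s\le2sK^{1/s}/\lambda$. The term $S'=S$ equals
$$\sum_{j=1}^s\binom sj^2\binom{n-1}j^{-1}h^{-2j}\le(1+s/\lambda)^s-1\le2s^2/\lambda .$$
Sum over $i$ and use $nh^2\le2\lambda$. ∎

### 4.2 Expansions of higher degree

Spokoiny (2024) relaxes the critical dimension condition by adding a quadratic term to the Fisher expansion. The next result allows a polynomial of any degree and needs no concavity.

Say that an estimator $\Psi(A)$ has an *expansion of degree $k$* at $m$ if there are a Euclidean seminorm $|\cdot|_m$, a polynomial map $\Pi_m$ of degree at most $k$, and a number $\delta_m$ with
$$E_m|A-a_m|_m^2\le1,\qquad \|\Psi(a)-\Pi_m(a)\|\le\delta_m\quad\text{whenever }|a-a_m|_m\le1 .$$

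**Theorem 4.3.** *Let $n\ge10$ and $k,s\ge1$. With probability at least $1-n^{2ks}/\sqrt K$, a sampled design has the following property. If $A$ is square integrable of order $s$, and $\Psi(A)$ has an expansion of degree $k$ at every $m=\chi_S/10$, then*
$$\max_m\big\{E_m\|\Pi_m(A)-m\|^2+\delta_m^2\big\}\ge\frac{n}{900\cdot484^k}.$$

The proof is in Section A.4. For width $d+1$ and fixed $k,s$, the bound remains of order $n$ up to sample sizes exponential in $d$.

## A Tools and proofs

### A.1 Proof of Lemma 2.1

Put $\xi=\|DF^{-1}(a-a_m)\|\le\sqrt{\mathsf p}$ and $r(u)=\nabla g(\upsilon^*+u)+a_m+Fu$.

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). So $(\mathcal T)$ and Taylor's formula give
$$\|D^{-1}r(u)\|\le\tfrac12\tau_3\|Du\|^2\le\tfrac98\tau_3\xi^2\qquad\text{for }\|Du\|\le\tfrac32\xi .$$
We have $\|DF^{-1}D\|\le\varkappa^2$ and $\varkappa^2\tau_3\xi\le4/9$. Hence the map $u\mapsto F^{-1}(a-a_m+r(u))$ sends this ellipsoid into itself. By Brouwer's theorem it has a fixed point $u$.

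The point $\upsilon^*+u$ is stationary for $g+\langle a,\cdot\rangle$, so it is a maximizer by concavity. It is unique because the Hessian there is at most $-F+\frac32\tau_3\xi D^2\le-F/3$. Finally, the left side of (2.2) equals
$$\|QF^{-1}r(u)\|\le\tfrac98\|QF^{-1}D\|\tau_3\xi^2=\delta_m|a-a_m|_m^2.\qquad∎$$

### A.2 Proof of Theorem 3.1

We first recall the standard description of the affine minimax risk. Take a prior on a compact set $\mathcal B$ with mean $\bar x$ and covariance $\Sigma$. The unique best affine rule is $\bar x+H(Y-\bar x)$ with $H=\Sigma(\Sigma+I)^{-1}$, and its Bayes risk is $\operatorname{tr}H$. The risk is convex and coercive in the rule and linear in the prior. The minimax theorem therefore gives
$$R_A(\mathcal B)=\max_\pi\operatorname{tr}\Sigma(\Sigma+I)^{-1}. \tag{A.1}$$
By Carathéodory's theorem, a maximizing prior can be taken finitely supported. Its affine rule is minimax. In particular, $\|(I-H)(x-\bar x)\|^2\le R$ on $\mathcal B$.

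Write $m=m_0+(x_1,\dots,x_p,0)$ with the $x_j$ drawn independently from this prior. Absorbing the mean into $m_0$, we may assume $\bar x=0$. With $B=I-H$,
$$B\Sigma=H,\qquad\|Bx_j\|^2\le R,\qquad E\|Bx_j\|^2+\|H\|_{\rm Fr}^2=R .$$

*Step 1: comparison with the affine rule.* Write the $j$th block of $\Psi(a_m)-m_0$ as $Hx_j+e_j(x)$. Write the $j$th diagonal block of $QF^{-1}\mathcal S$ as $H+J_j(x)$. Then
$$\mathcal R_m\ge\sum_j\big\{\|e_j-Bx_j\|^2+\|H+J_j\|_{\rm Fr}^2\big\}.$$
Taking expectations gives
$$E\mathcal R_m\ge pR+V_1+V_2-2T, \tag{A.2}$$
where
$$V_1=\sum_jE\|e_j\|^2,\qquad V_2=\sum_jE\|J_j\|_{\rm Fr}^2,\qquad T=\sum_jE\{\langle e_j,Bx_j\rangle-\operatorname{tr}(HJ_j)\}.$$

*Step 2: resampling a block.* Let $x^j$ be $x$ with $x_j$ replaced by an independent copy $x_j'$, and let $m^j$ be the corresponding response. Put
$$r_j=e_j(x^j)-e_j(x)-J_j(x)(x_j'-x_j).$$
This is the $j$th block of $\Psi(a_{m^j})-\Psi(a_m)-QF^{-1}(a_{m^j}-a_m)$. The vector $x_j'$ is centered and independent of $x$, and $x^j$ has the law of $x$. Together with $B\Sigma=H$ this yields
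$$T=\sum_jE\langle r_j,Bx_j'\rangle\le\sqrt R\,\sum_jE\|r_j\|. \tag{A.3}$$

*Step 3: most resampled points lie in the ellipsoid.* Let $\mu_j(x)$ be the sum of the squared $|\cdot|_m$-norms of the columns of $\mathcal S$ in block $j$. Then
$$\sum_j\mu_j\le E|\mathcal S\varepsilon|_m^2=1,\qquad |a_{m^j}-a_m|_m^2\le\Delta\mu_j .$$
If $\Delta\mu_j\le1$, Lemma 2.1 gives $\|r_j\|\le\delta_m\Delta\mu_j$. These blocks contribute at most $\Delta E\delta_m$ to the sum in (A.3).

For each $x$ there are at most $\Delta$ other blocks. For them we use
$$\|r_j\|\le\|e_j(x^j)\|+\|e_j(x)\|+\sqrt\Delta\,\|J_j\|_{\rm Fr}.$$
By Cauchy–Schwarz they contribute at most $2\sqrt{\Delta V_1}+\Delta\sqrt{V_2}$.

Inserting these bounds in (A.2) and minimizing over $V_1,V_2$ gives
$$\begin{aligned}E\mathcal R_m&\ge pR+(V_1-4\sqrt{\Delta RV_1})+(V_2-2\Delta\sqrt{RV_2})-2\Delta\sqrt R\,E\delta_m\\&\ge(p-4\Delta-\Delta^2)R-2\Delta\sqrt R\,E\delta_m .\end{aligned}$$
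This proves (3.1). Adding $E\delta_m^2$ and using $\delta^2-2\Delta\sqrt R\,\delta\ge-\Delta^2R$ gives the lower bound in (3.2). The blockwise affine rule gives the upper bound. ∎

### A.3 Network tools and proof of Theorem 4.1

It is well known that a parity of $l$ bits is a network with $O(l)$ neurons. We need an exact softplus version.

**Lemma A.1.** *If $|S|<M$ and $|h|\le1$, then $h\chi_S\in\mathcal N_M$.*

*Proof.* Put $l=|S|$. The parity is a function of $y=(l+\sum_{i\in S}x_i)/2\in\{0,\dots,l\}$. Use the neurons $\sigma(10(y-j+1))$ for $j=0,\dots,l$. Their inner weights and shifts are admissible.

The inverse of the matrix $((y-j+1)_+)_{y,j}$ is a second-difference matrix, with $\ell_\infty$ operator norm at most 4. Since $|\sigma(10t)/10-t_+|\le e^{-10|t|}/10$, passing to the matrix $(\sigma(10(y-j+1))/10)_{y,j}$ is a perturbation of norm less than $1/8$. The new matrix therefore has an inverse of norm at most 8. Solving the linear system gives $|\beta_j|\le0.8|h|$. ∎

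From now on $u,v$ are independent and uniform over the $K$ sets. For $I\subset\{1,\dots,n\}$ put
$$\omega_I(u)=\prod_{i\in I}\chi_u(X_i),\qquad\bar\omega_I=E_v\omega_I(v),\qquad G_j=\sum_{|I|=j}\omega_I\omega_I^\top ,$$
where $\omega_I$ is viewed as a vector in $\mathbb R^K$.

We use the following fact twice. Let $T$ have order $s$, let the $\psi_i(Y_i)$ be centered, and write $\psi_I=\prod_{i\in I}\psi_i$. Assume that $T$ and the $\psi_i$ are square integrable, or that $T$ is integrable and the $\psi_i$ are bounded. Then
$$E\,T\psi_I=0\qquad\text{for }|I|>s. \tag{A.4}$$
Indeed, take the mixed difference of $T$ over the coordinates in $I$, formed with independent copies. It vanishes identically, and its expectation against $\psi_I$ equals $E\,T\psi_I$.

**Lemma A.2.** *Let $m(u)=m_0+h\chi_u$ and let $A$ be square integrable of order $s$. Put*
$$\rho=\frac{e^{4h^2}-1}4,\qquad \Lambda=\frac1K\sum_{j=1}^s\rho^j\|G_j\| .$$
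*Then there is a symmetric $z(u,v)$ satisfying (2.3) with $\Lambda$ in place of $1/8$.*

*Proof.* Let $P_{i,\pm}=\mathcal N(m_{0,i}\pm h,1)$, and put $\bar P_i=(P_{i,+}+P_{i,-})/2$ and $\nu_i=(P_{i,+}-P_{i,-})/2$. Define $z(u,v)$ as the integral of $A$ against the signed measure
$$\bigotimes_i\big\{\bar P_i+(\omega_i(u)+\omega_i(v))\nu_i\big\}.$$
This measure is symmetric in $u,v$. Its density with respect to the law $P_u$ of the data is $\prod_i(1+\omega_i(v)\psi_i)$, where $\psi_i=d\nu_i/dP_{i,\omega_i(u)}$. Under $P_u$, the $\psi_i$ are independent and centered with variance $\rho$.

Fix a vector $c$, and put $T=\langle c,A\rangle$ and $T_I=E_uT\psi_I$. By (A.4) and Bessel's inequality,
$$\langle c,z-a_u\rangle=\sum_{1\le|I|\le s}\omega_I(v)T_I,\qquad\sum_{I\ne\emptyset}\rho^{-|I|}T_I^2\le\operatorname{Var}_uT .$$
The Minkowski and Cauchy–Schwarz inequalities now give
$$\big(E_v\langle c,z-a_u\rangle^2\big)^{1/2}\le\sum_{j=1}^s\Big(\frac{\|G_j\|}K\sum_{|I|=j}T_I^2\Big)^{1/2}\le(\Lambda\operatorname{Var}_uT)^{1/2}.\qquad∎$$

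**Lemma A.3.** *For a sampled design and $L=\log K$,*
$$E\|G_j\|\le e^j\Big\{KL^j+2\sum_{l=1}^jL^{j-l}(n/j)^l\Big\}.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $K\times K$ matrices with $\|Z_i\|\le b$, it states that
$$E\Big\|\sum_iZ_i\Big\|\le(e-1)\Big\|\sum_iEZ_i\Big\|+b\log K .$$

Colour the observations independently and uniformly with $j$ colours, and let $n_l$ be the size of class $l$. Let $W_0$ be the all-ones matrix, and put
$$W_l=\sum_{i\in\text{class }l}\operatorname{diag}(\omega_i)\,W_{l-1}\operatorname{diag}(\omega_i).$$
Then $W_j$ is the sum of $\omega_I\omega_I^\top$ over the sets $I$ with exactly one element of each colour. Its average over colourings is $(j!/j^j)G_j$, so $E\|G_j\|\le e^jE\|W_j\|$.

Condition on the colouring and on $W_{l-1}$. The summands of $W_l$ are then independent and have norm $\|W_{l-1}\|$. By orthonormality of the parities, each has mean $n_1\cdots n_{l-1}I$. Since $E\,n_1\cdots n_l\le(n/j)^l$,
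$$E\|W_l\|\le2(n/j)^l+L\,E\|W_{l-1}\| .$$
Iterate, starting from $\|W_0\|=K$. ∎

*Proof of Theorem 4.1.* If $\Lambda\le1/8$, Lemma A.2 and Proposition 2.3 give
$$5E\mathcal G_u\ge h^2\Big(n-2\sum_i\bar\omega_i^2\Big). \tag{A.5}$$

(a) Here $K=2^d$ and the vectors $\omega_i$ are orthogonal, so $\|G_1\|=K$. Take $h^2=1/10$. Then $\Lambda=\rho<1/8$. Also $\bar\omega_i=0$ unless $X_i=(1,\dots,1)$. Now apply (A.5), Lemma A.1 and (2.1).

(b) The quantity $\Lambda$ increases with $h$, so it suffices to bound it at $h=h_*$. Put $\epsilon=\gamma/100$. We have $\rho\le2h_*^2$, and $jK^{1/j}$ decreases on $1\le j\le L$. Hence $\rho L\le\epsilon$ and $\rho n/j\le\epsilon K^{1/j}$ for all $j\le s$. Lemma A.3 gives
$$E\Lambda\le\sum_{j\ge1}(1+2j)(e\epsilon)^j\le9\epsilon .$$
So $\Lambda>1/8$ has probability at most $72\epsilon\le\gamma$.

Moreover $E\bar\omega_i^2=1/K$, so $\sum_i\bar\omega_i^2>n/4$ has probability at most $4/K$. Outside these two events, (A.5) gives $E\mathcal G_u\ge nh^2/10$. The last claim follows from Lemma A.1. ∎

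### A.4 Proof of Theorem 4.3

For $I\ne\emptyset$, the coordinatewise product of the $X_i$ with $i\in I$ is uniform on the cube. Hence $E\bar\omega_I^2=1/K$. There are at most $n^{2ks}$ nonempty sets of size at most $2ks$. By Markov's inequality, with the stated probability,
$$\sum_{1\le|I|\le2ks}|\bar\omega_I|\le1. \tag{A.6}$$
Fix such a design and put $h=1/10$. Denote the maximum in the theorem by $\mathcal G$. We may assume it is finite.

For $j\le s$, the number $\|G_j\|/K$ is the norm of the Gram matrix $(\bar\omega_{I\triangle I'})_{|I|=|I'|=j}$. By (A.6) its absolute row sums are at most 2. Lemma A.2 therefore provides $z(u,v)$ with $\Lambda\le2\rho/(1-\rho)<1/48$.

Next we construct data compatible with both $u$ and $v$. Let $P_\pm=\mathcal N(\pm h,1)$. Their pointwise minimum has mass above $1/2$. Normalize it to a probability $\Gamma_{+-}=\Gamma_{-+}$, and define the probabilities
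$$\Gamma_{++}=2P_+-\Gamma_{+-},\qquad\Gamma_{--}=2P_--\Gamma_{+-}.$$
Given $u,v$, draw $Y_i'\sim\Gamma_{\omega_i(u)\omega_i(v)}$ independently. The density of $Y'$ with respect to $P_u$ is $\prod_i(1+\omega_i(v)\tilde\psi_i)$, where the $\tilde\psi_i$ are centered, bounded by one and free of $v$. By (A.4) and (A.6), every integrable $T\ge0$ of order $2ks$ satisfies
$$E\{T(Y')\mid u\}=\sum_{|I|\le2ks}\bar\omega_I\,E_uT\tilde\psi_I\le2E_uT. \tag{A.7}$$

Put $A'=A(Y')$ and consider the following requirements.

1. $|z-a_w|_w\le1/2$ for $w=u,v$. This fails with probability at most $8\Lambda<1/6$.
2. $|A'-a_w|_w\le5$ and $\|\Pi_w(A')-m(w)\|\le5\sqrt{\mathcal G}$ for $w=u,v$. By (A.7) and symmetry, this fails with probability at most $8/25$.
3. $\sum_i\omega_i(u)\omega_i(v)\le n/2$. By (A.6) this sum has second moment at most $n+2$. So this fails with probability at most $4(n+2)/n^2\le12/25$.

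The three probabilities sum to less than one. Fix an outcome that meets all the requirements. By the third, $\|m(u)-m(v)\|\ge\sqrt n/10$.

For $|t|\le1/11$, the point $z+t(A'-z)$ lies in both ellipsoids. On this interval the polynomial $t\mapsto(\Pi_u-\Pi_v)(z+t(A'-z))$ thus has norm at most $2\sqrt{\mathcal G}$.

By Chebyshev's extremal inequality, a real polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(2x)^k$ at any $x\ge1$. Applying this in each direction with $x=11$ gives
$$\|\Pi_u(A')-\Pi_v(A')\|\le2\cdot22^k\sqrt{\mathcal G}.$$
Together with the second requirement,
$$\sqrt n/10\le(10+2\cdot22^k)\sqrt{\mathcal G}\le3\cdot22^k\sqrt{\mathcal G}.\qquad∎$$
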